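# Necessary and sufficient conditions for the consistency of functional SVM by spline interpolation on growing grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villa and Rossi proved that a Gaussian Support Vector Machine (SVM) built on derivatives of interpolating splines reaches the Bayes error when the sample size tends to infinity first and the grid size afterwards. This note lets the grid, the kernel parameter and the cost all vary with the sample size, and determines exactly which sequences are universally consistent. A fixed kernel and a fixed cost work at every speed of refinement, even for unbounded predictors. On grids of polynomial size, universal consistency fails whenever the bandwidth tends to zero, and also when the kernel is fixed and the cost is unbounded.

## Abridged version

Let $(X,Y)$ take values in $\mathcal H\times\{-1,1\}$, where $\mathcal H$ is a Sobolev space of curves on $[0,1]$, normed by $\|h\|=\|Lh\|_{L^2}$ for a differential operator $L$. We have $n$ independent copies of this pair. Each curve, including the one to be classified, is recorded on a grid $\tau_n$ of $d_n$ points and replaced by its interpolating $L$-spline. The grids need not be nested or regular.

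Let $\phi_n$ be the soft margin SVM with offset, cost $C_n>0$ and kernel $\exp(-\gamma_n\|h-h'\|^2)$, $\gamma_n>0$, applied to these splines. We call it *consistent* if its misclassification probability $Err\,\phi_n$ tends to the Bayes error $Err^*$ in mean, or equivalently in probability. For integers $q\ge0$ and for $0<\delta<1$, put
$$Q(d,q)=\prod_{i=1}^q\Big(1+\frac d{2i}\Big),\qquad k_n(\delta)=\min\Big\{k\ge1:\binom{d_n+k}{k}\ge\delta n\Big\}.$$

**Main theorem.** *The sequence $(\phi_n)$ is consistent for every law with $X$ bounded if and only if the following four conditions hold.*

**(H1)** $\sup_{t\in[0,1]}\operatorname{dist}(t,\tau_n)\to0$.

**(H2)** $nC_n\gamma_n^j\to\infty$ *for every integer* $j\ge1$.

**(H3)** *For some $A>0$ and all large $n$,* $\ nC_n\ge Q(d_n,\lfloor\gamma_n/A\rfloor)$.

**(H4)** *For every $\delta\in(0,1)$ there is $A>0$ such that, for all large $n$ with $C_n>\delta$,*
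$$\gamma_n\le Ak\Big(1+\frac k{d_n}\Big)\quad\text{and}\quad C_n\le\Big(1+\frac{Ak}{\gamma_n}\Big)^k,\qquad\text{where }k=k_n(\delta).$$

*If $\inf_n\gamma_n>0$, these conditions give consistency for every law, bounded or not.*

Conditions (H2) and (H3) exclude underfitting by a kernel that is too wide or too narrow. Condition (H4) excludes overfitting.

## 1. Introduction

We consider binary classification of smooth curves known only on a grid. Villa and Rossi [17] introduced the spline SVM and proved that $\lim_d\lim_n Err\,\phi^{n,d}=Err^*$. They assume a bounded $X$, nested grids, a fixed kernel and a cost sequence chosen for each grid size $d$. Their proof applies Steinwart's theorem [14] in each dimension, so it does not say how $d$ may grow with $n$. The extension to smoothing splines in [13] is also an iterated limit, while [12] selects a projection dimension by validation.

Gaussian kernels on Hilbert spaces are universal on compact sets [4] and integrally strictly positive definite [19]. For a fixed kernel and fully observed inputs, the oracle inequalities of [15] then give consistency of the SVM without offset when $nC_n\to\infty$ and $C_n\log n\to0$. Fiedler [7] allows approximately observed Hilbert-valued inputs under the same conditions and a rate condition on the approximation. All these conditions are only sufficient. On the negative side, inconsistency is known for various overfitted kernel regressions in fixed dimension; see [9].

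To our knowledge, the theorem above is the first to give the exact trade-off between grid size, bandwidth and cost. Several ingredients are borrowed. Clipping the decision function is used in [3, 15], and Taylor truncation of the Gaussian kernel in [11]. The role of the degree at which the number of monomials reaches $n$ is familiar from high-dimensional kernel regression [8]. Our counterexamples use points of maximal Gram determinant, or Fekete points (see [10]). They are assembled scale by scale, in the spirit of the slow-rate examples of [5, Ch. 7].

## 2. $L$-spline interpolation

As in [17], let $L=D^m+\sum_{j<m}a_jD^j$ with $m\ge1$. Let $\mathcal H$ be the subspace of $H^m([0,1])$ defined by $m$ boundary conditions that make $\|Lh\|_{L^2}$ equivalent to the Sobolev norm. We use only two properties:

- $\mathcal H$ is a separable reproducing kernel Hilbert space (RKHS) with a continuous kernel $K$;
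- every open subinterval supports a nonzero element of $\mathcal H$.

Everything below therefore also holds on the whole of $H^m([0,1])$, with any equivalent Hilbert norm.

The matrices $\mathbf K_n=(K(t,t'))_{t,t'\in\tau_n}$ are assumed invertible. The interpolating $L$-spline of $x$ is then its orthogonal projection $\mathcal P_nx$ on $V_n=\operatorname{Span}\{K(t,\cdot):t\in\tau_n\}$ [2]. Under (H1), $d_n\to\infty$ and $\mathcal P_nx\to x$ for every $x$. Indeed, this holds for $x=K(t,\cdot)$ by continuity of $K$, and these functions span a dense subspace.

We often omit the index $n$. Identify $V_n$ isometrically with $(\mathbb R^d,|\cdot|)$ and put
$$U=\sqrt{2\gamma}\,\mathcal P_nX.$$
The kernel becomes $G(u,v)=e^{-|u-v|^2/2}$. Let $\mathcal F$ be its RKHS and $\Phi(u)=G(u,\cdot)$. Translations act unitarily on $\mathcal F$, and $\|\Phi(u)-\Phi(v)\|\le|u-v|$. In any orthonormal coordinates, the functions
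$$e_\alpha(u)=e^{-|u|^2/2}u^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N^d,$$
form an orthonormal basis of $\mathcal F$ [16]. In particular, norms multiply for products of functions of disjoint sets of coordinates.

Let $\Pi_l$ be the projector on the closed span of $\{e_\alpha:|\alpha|\ge l\}$. Its null space has dimension $\binom{d+l-1}d$, and
$$\langle\Pi_l\Phi(u),\Phi(v)\rangle=e^{-(|u|^2+|v|^2)/2}\sum_{i\ge l}\frac{\langle u,v\rangle^i}{i!},\qquad\|\Pi_l\Phi(u)\|^2\le\frac{|u|^{2l}}{l!}\le\Big(\frac{e|u|^2}l\Big)^l.\tag1$$

The functions $\chi_i(u)=e^{-|u|^2/2}(|u|^2/2)^i/i!$ are orthogonal. Expanding them in the basis gives $\sum_i\|\chi_i\|^2t^i=\big(\sum_j\binom{2j}j(t/4)^j\big)^d=(1-t)^{-d/2}$. Hence, with $\gamma\ge1$ in the second formula,
$$\Big\|\sum_{i\le q}\chi_i\Big\|^2=Q(d,q),\qquad\big\|e^{-|\cdot|^2/(2\gamma)}\big\|^2=\Big\|\sum_i(1-1/\gamma)^i\chi_i\Big\|^2\le\gamma^{d/2}.\tag2$$

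Given a finite-dimensional subspace $F\subset\mathcal H$, we write $u=(u',u'')$, with $u'\in\mathcal P_nF$ and $u''\perp\mathcal P_nF$. Then
$$|U'|\le\sqrt{2\gamma}\,\|X\|,\qquad|U''|\le\sqrt{2\gamma}\,\operatorname{dist}(X,F).\tag3$$

The first lemma shows that any target can be approximated from the splines with a negligible penalty.

**Lemma 2.1.** *Assume (H1)–(H3), and that $X$ is bounded or $\inf_n\gamma_n>0$. For every $\psi\in L^1(P_X)$,*
$$\inf_{f\in\mathcal F}\Big\{\frac{\|f\|}{\sqrt{nC}}+\mathbb E|f(U)-\psi(X)|\Big\}\to0.$$

*Proof.* Passing to subsequences, we may assume that $\gamma_n\to\gamma_\infty\in[0,\infty]$. The functions $\psi$ satisfying the conclusion form a closed subspace of $L^1(P_X)$, so it suffices to treat a family with dense span.

For each $c>0$, the functions $e^{-c\|x-z\|^2}$, $z\in\mathcal H$, form such a family (compare [19]). Indeed, if a bounded $\varphi$ annihilates them, the Laplace transform of $e^{-c\|x\|^2}\varphi\,dP_X$ is everywhere finite and zero. By analytic continuation its Fourier transform vanishes, so $\varphi=0$. For bounded $X$, the same argument applies to the functions $\langle z,x\rangle^j$, $j\ge0$. Write $u_z=\sqrt{2\gamma}\,\mathcal P_nz$.

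If $\gamma_\infty=0$, then $X$ is bounded. Take $f(u)=e^{-|u|^2/2}(\langle u_z,u\rangle/2\gamma)^j$. Then $f(U)\to\langle z,X\rangle^j$ boundedly, and $\|f\|^2\le j!\|z\|^{2j}(2\gamma)^{-j}=o(nC)$ by (H2).

If $0<\gamma_\infty<\infty$, take $f=\Phi(u_z)$. Then $f(U)\to e^{-\gamma_\infty\|X-z\|^2}$ boundedly, $\|f\|=1$, and $nC\to\infty$ by (H2).

If $\gamma_\infty=\infty$, we approximate $\psi(x)=e^{-\|x-z\|^2}$. Take $A$ from (H3), $q=\lfloor\gamma/A\rfloor$ and $l=\lfloor q/2\rfloor$. Let $0<\epsilon\le1/(2\sqrt A)$. Choose $F\ni z$, of even dimension $p$, with $\mathbb P(\operatorname{dist}(X,F)>\epsilon)\le\epsilon$. For large $n$ we have $\dim\mathcal P_nF=p<d$. Set
$$f(u)=e^{-|u'-u_z|^2/(2\gamma)}\sum_{i\le l}\chi_i(u'')\in[0,1].$$

The sum is the probability that a Poisson variable of mean $|u''|^2/2$ is at most $l$. When $\operatorname{dist}(X,F)\le\epsilon$, this mean at $u=U$ is at most $\gamma/(4A)\sim l/2$, so the sum tends to $1$. On the same event, the first factor is within $\epsilon^2$ of $e^{-\|\mathcal P_n(X-z)\|^2}$. Thus $\limsup\mathbb E|f(U)-\psi(X)|\le\epsilon+\epsilon^2$.

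By (2), $\|f\|^2\le\gamma^{p/2}Q(d-p,l)$. Put $s=\min(d,q)$, which tends to infinity. We have
$$\frac{Q(d,l)}{Q(d-p,l)}\ge\Big(1+\frac{2l}d\Big)^{p/2},\qquad\frac{Q(d,q)}{Q(d,l)}\ge\Big(1+\frac d{2q}\Big)^{q/2}\ge(3/2)^{s/2}.$$
The first bound follows by iterating $Q(d,l)/Q(d-2,l)=1+2l/d$. Since $\gamma/(1+2l/d)=O(s)$, condition (H3) yields $\|f\|^2/(nC)=O\big(s^{p/2}(3/2)^{-s/2}\big)\to0$. Finally let $\epsilon\to0$. $\square$

## 3. SVM on derivatives

Let $(\hat f,\hat b)$ be any measurably chosen minimizer, over $\mathcal F\times\mathbb R$, of
$$J(f,b)=\tfrac12\|f\|^2+C\sum_{i=1}^n\big(1-Y_i(f(U_i)+b)\big)_+.$$
Put $\hat g=\hat f+\hat b$. The classifier $\phi_n$ predicts $1$ if $\hat g(U)\ge0$ and $-1$ otherwise. Comparison with $J(0,0)$ gives
$$\|\hat f\|^2\le2nC.\tag4$$

For $R\ge1$, let $\ell_R(t)=\min\{(1-t)_+,1+R\}$. Condition (H4) yields a uniform law of large numbers on the ball (4).

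**Lemma 3.1.** *Under (H1) and (H4), for every law of $(X,Y)$ and every $R\ge1$,*
$$\Delta_n(R):=\mathbb E\sup_{\|f\|^2\le2nC,\ b\in\mathbb R}\Big|\frac1n\sum_{i=1}^n\ell_R\big(Y_i(f(U_i)+b)\big)-\mathbb E\,\ell_R\big(Y(f(U)+b)\big)\Big|\to0.$$

*Proof.* Fix $\delta\in(0,1)$. Suppose that a subspace $E\subset\mathcal F$ satisfies
$$\dim E\le2\delta n,\qquad\mathbb P\big(C\operatorname{dist}(\Phi(U),E)^2>\delta\big)\le\delta.\tag5$$
We first show that $\Delta_n(R)\le c_R(\delta^{1/4}+n^{-1/2})$, where $c_R$ depends only on $R$.

By symmetrization, $\Delta_n(R)$ is at most twice the corresponding Rademacher average. The indices for which the event in (5) occurs contribute at most $(1+R)\delta$ to this average. Condition on the sample, and let $I$ be the set of the other indices. With $\Phi^\perp$ denoting the component of $\Phi$ orthogonal to $E$, the map
$$f\mapsto\big(Y_i\langle f,\Phi^\perp(U_i)\rangle\big)_{i\in I}$$
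has squared Hilbert–Schmidt norm at most $n\delta/C$. Its singular value of index $\lfloor n\sqrt\delta\rfloor+1$ is therefore at most $\delta^{1/4}/\sqrt C$. Hence all the vectors $(Y_i(f(U_i)+b))_{i\in I}$ lie within distance $\sqrt{2n}\,\delta^{1/4}$ of a single subspace $V\subset\mathbb R^I$, with $\dim V\le3n\sqrt\delta+1$. As $\ell_R$ is 1-Lipschitz, projecting them on $V$ changes the average by at most $\sqrt2\,\delta^{1/4}$.

Now write $\ell_R(v_i)=\int_{-R}^1\mathbf 1\{v_i<t\}\,dt$. For each $t$, the sets $\{i:v_i<t\}$, $v\in V$, have VC dimension at most $\dim V+1$. A class of VC dimension at most $D\ge1$ has Rademacher average at most $c\sqrt{D/n}$, with $c$ absolute [6, Chs. 3–4]. This proves the claimed bound.

It now suffices to show that every subsequence has a further subsequence along which (5) can be achieved. If $C\le\delta$, take $E=\{0\}$. We may thus assume that $C>\delta$, so that both inequalities of (H4) hold. We may also assume that $k=k_n(\delta)$ is constant or tends to infinity, and that $\gamma/k$ converges in $[0,\infty]$. By definition of $k$, for large $n$,
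$$\binom{d+k-1}d<\delta n.\tag6$$

For any $\epsilon>0$, there are $M=M(\epsilon,\delta)$ balls of radius $\epsilon$ whose union contains $X$ with probability at least $1-\delta$. Then $U$ lies in $M$ balls of radius $r=\epsilon\sqrt{2\gamma}$. By (1) and translation, for each $l\ge1$ there is $E$ such that, on these balls,
$$\dim E\le M\binom{d+l-1}d,\qquad\operatorname{dist}(\Phi(u),E)^2\le(er^2/l)^l.\tag7$$

*Case 1: $k$ is constant.* We may assume that $\binom{d+k-1}d=o(n)$. Otherwise this number is at least $\delta'n$ along a subsequence, for some $0<\delta'<\delta$, and then $k_n(\delta')\le k-1$. Since $\binom{d+k-2}d=o(n)$ by (6), we can use (H4) with $\delta'$ and, after another extraction, replace $k$ by $k_n(\delta')$.

By (H4), $\gamma$ and $C\gamma^k$ are bounded. So (7), with $l=k$ and $\epsilon$ small, gives (5).

*Case 2: $k\to\infty$ and $\gamma/k$ has a finite positive limit.* Then $C\le e^{O(k)}$. Take $l=\lceil k/2\rceil$ in (7). For small $\epsilon$, $C(er^2/l)^l\to0$. Also $\dim E=o(n)$ by (6), because
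$$\binom{d+k-1}d\Big/\binom{d+l-1}d=\prod_{i=l}^{k-1}\Big(1+\frac di\Big)\ge\frac{(k-l)d}k\to\infty.$$

*Case 3: $k\to\infty$ and $\gamma/k\to\infty$.* By (H4), eventually $k\ge d$ and $d\le2Ak^2/\gamma$. Put $l=\lceil k^2/\gamma\rceil$, so that $l\to\infty$ and $C\le e^{Al}$. Let $B=6e(2A+1)$. For large $n$, each of the $M$ balls is covered by at most $(3\gamma/(Bk))^d$ balls of radius $rBk/\gamma$. Applying (7) to these smaller balls gives
$$\dim E\le M\Big(\frac{3\gamma}{Bk}\Big)^d\Big(\frac{e(2A+1)k^2}{\gamma d}\Big)^d=M\Big(\frac k{2d}\Big)^d\le M2^{-d}\binom{d+k-1}d=o(n).$$
On them, $C\operatorname{dist}(\Phi(u),E)^2\le(2e^{A+1}B^2\epsilon^2)^l$, which tends to $0$ for small $\epsilon$.

*Case 4: $k\to\infty$ and $\gamma/k\to0$.* Here the factor $M$ in (7) can be too large, so we use a single expansion with a weighted degree. Put $\epsilon^2=1/(8eA)$ and $t=k/(2\gamma\epsilon^2)$. Then $t\to\infty$, and eventually $C\le(2Ak/\gamma)^k=(t/(2e))^k$. Choose $\rho$ and a finite-dimensional $F\neq\{0\}$ such that, with probability at least $1-\delta$, $\|X\|\le\rho$ and $\operatorname{dist}(X,F)\le\epsilon$. With $\theta=2^{-1/\dim F}$ and the coordinates of (3), set
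$$E=\operatorname{Span}\{e_\alpha:\theta|\alpha'|+|\alpha''|\le k-1\}.$$

Let $p=\dim\mathcal P_nF$. For fixed $\alpha''$ with $j=k-1-|\alpha''|\ge0$, the number of admissible $\alpha'$ is $\binom{p+\lfloor j/\theta\rfloor}p\le\theta^{-p}\binom{p+j}p\le2\binom{p+j}p$. Summing over $\alpha''$ gives $\dim E\le2\binom{d+k-1}d<2\delta n$.

Put $s=\min(t,k)$, which tends to infinity. Every discarded $\alpha$ has $|\alpha|\ge k$, so it satisfies
$$1\le(t/s)^{|\alpha|-k}s^{\theta|\alpha'|+|\alpha''|-k+1}=s\,t^{-k}(ts^{\theta-1})^{|\alpha'|}t^{|\alpha''|}.$$
Multiply by $U^{2\alpha}/\alpha!$ and sum. On the event above, (3) gives
$$C\operatorname{dist}(\Phi(U),E)^2\le Cs\,t^{-k}\exp\big(ks^{\theta-1}\rho^2/\epsilon^2+k\big)\le k2^{-k}e^{o(k)}\to0.\qquad\square$$

The next two lemmas serve for the converse. The first describes functions of $\mathcal F$ along random rays.

**Lemma 3.2.** *Let $q\ge1$ and $W=T\Theta$, where $T$ and $\Theta$ are independent and uniform on $[0,r]$ and on the unit sphere of $\mathbb R^d$, respectively.*

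*(a) For every $f\in\mathcal F$, $\ \mathbb E\big[(\Pi_{2q}f)(W)^2\big]\le\dfrac{5\sqrt q}{r\,Q(d,q)}\|f\|^2$.*

*(b) Let $\Pi_{2q}f=0$, $|\theta|=1$ and $0<a\le a'$. If $\beta=\mathbb P(a\le|f(T\theta)|\le a')$ is positive, then*
$$\beta^2r^2/8\le2q\log(8/\beta)+\log(a'/a).$$

*Proof.* (a) The best constant is the norm, on $L^2(P_W)$, of the integral operator whose kernel is (1) with $l=2q$. At $(t\theta,t'\theta')$, this kernel is at most $e^{-(t-t')^2/2}\langle\theta,\theta'\rangle^{2q}$ in absolute value. Schur's test bounds the norm by $\sqrt{2\pi}\,r^{-1}\mathbb E\Theta_1^{2q}$. It remains to note that
$$\mathbb E\Theta_1^{2q}=\prod_{i=1}^q\frac{2i-1}{d+2i-2}=\frac{d+2q}{d\,Q(d,q)}\prod_{i=1}^q\frac{2i-1}{2i}\le\frac{\sqrt{2q+1}}{Q(d,q)}.$$

(b) We have $f(t\theta)=e^{-t^2/2}P(t)$ for a polynomial $P$ of degree less than $2q$. The Remez inequality [1, §5.1] gives $\sup_{[0,r]}|P|\le(4r/|S'|)^{2q}\sup_{S'}|P|$ for every $S'\subset[0,r]$ of positive measure. Let $S=\{t\in[0,r]:a\le|f(t\theta)|\le a'\}$. Choose $t_1$ so that $S'=S\cap[0,t_1]$ has measure $\beta r/2$, and let $t_2=\max S\ge t_1+\beta r/2$. Then $ae^{t_2^2/2}\le(8/\beta)^{2q}a'e^{t_1^2/2}$, while $t_2^2-t_1^2\ge\beta^2r^2/4$. $\square$

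The second lemma moves any configuration of points to one on which interpolation has a controlled cost.

**Lemma 3.3.** *There is an absolute constant $\kappa$ with the following property. For $d\ge2$, $k\ge1$ and $r>0$, put*
$$\omega=\begin{cases}\frac14&\text{if }r^2\ge\kappa k(1+k/d),\\[2pt]\frac14(1+\kappa k/r^2)^{-k}&\text{otherwise.}\end{cases}$$
*If $N\le\frac12\binom{d+k}k$ and $z_1,\dots,z_N\in\mathbb R^d$, there are points $u_s$ with $|u_s-z_s|\le r$ whose Gram matrix $\mathbf G=(G(u_s,u_t))_{s,t}$ is invertible and satisfies $\operatorname{tr}\mathbf G^{-1}\le N/\omega$.*

*Proof.* Choose the $u_s$ in their closed balls so as to maximize $\det\mathbf G$. The maximum is positive, since $G$ is strictly positive definite. Let $E_s=\operatorname{Span}\{\Phi(u_t):t\ne s\}$. With the other points fixed, $\det\mathbf G$ is proportional to $\operatorname{dist}(\Phi(u_s),E_s)^2=1/(\mathbf G^{-1})_{ss}$. So $u_s$ maximizes this distance over its ball. By translation, it is enough to prove that
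$$w^2:=\sup_{|u|\le r}\operatorname{dist}(\Phi(u),E)^2\ge\omega\qquad\text{whenever }\dim E\le\tfrac12\tbinom{d+k}k.$$

*Small radii: $r^2\le k$.* The intersection of $\operatorname{Span}\{e_\alpha:|\alpha|\le k\}$ with $E^\perp$ has at least half the dimension of that span. Taking the trace of the projector on this intersection, we find in it a unit vector $f$ with $\langle f,e_\alpha\rangle^2\ge1/2$ for some $|\alpha|\le k$. Write $f(u)=e^{-|u|^2/2}P(u)$. Since $f\perp E$, we have $|P|\le e^{k/2}w$ on the real ball of radius $r$.

By Bernstein's inequality [1, §5.1], a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ at the point $\mathrm i$. Applying this to $t\mapsto P(\operatorname{Re}\zeta+t\operatorname{Im}\zeta)$ gives $|P(\zeta)|\le(1+\sqrt2)^ke^{k/2}w$ for complex $|\zeta|\le r/\sqrt2$.

Now apply Cauchy's estimate to the coefficient of $u^\alpha$, on the polydisc of radii $r_j=r\sqrt{\alpha_j/(2k)}$, setting to zero the variables with $\alpha_j=0$. Since $\prod_jr_j^{2\alpha_j}\ge(r^2/(2k))^k\alpha!$, we obtain $\frac12\le(1+\sqrt2)^{2k}e^k(2k/r^2)^kw^2$. Hence
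$$w^2\ge\tfrac12\big(r^2/(32k)\big)^k.\tag8$$

*Large radii.* Put $q=\lceil10^5k(1+k/d)\rceil$. We claim that $\binom{d+k}k\le Q(d,q)$. If $d\ge100k$, then
$$\binom{d+k}k\le(2ed/k)^k\le(d/(4k))^{2k}\le Q(d,2k)\le Q(d,q).$$
If $d<100k$, then $\binom{d+k}k\le(101ek/d)^d\le(q/d)^{d/2}$, and $\log Q(d,q)\ge\sum_{i=1}^q\frac{d/2}{i+d/2}\ge\frac d2\log\frac qd$.

Suppose that $r\ge20\sqrt q$, and take $W=T\Theta$ as in Lemma 3.2. By (1), $\|\Pi_{2q}\Phi(W)\|^2$ is the probability that a Poisson variable of mean $T^2$ is at least $2q$. Since $\mathbb P(T^2\ge16q)\ge4/5$, Chebyshev's inequality shows that its expectation is at least $1/2$. Applying Lemma 3.2(a) to an orthonormal basis of $\Pi_{2q}E$ gives
$$w^2\ge\mathbb E\operatorname{dist}(\Pi_{2q}\Phi(W),\Pi_{2q}E)^2\ge\frac12-\frac{\dim E}{4Q(d,q)}\ge\frac14.$$
This covers $r^2\ge\kappa_1k(1+k/d)$, for an absolute constant $\kappa_1$.

*Intermediate radii: $k<r^2<\kappa_1k(1+k/d)$.* We show that $w^2\ge\frac12e^{-\kappa_2k^2/r^2}$, with $\kappa_2$ absolute. If $k<d$, then $r^2<2\kappa_1k$, and (8) at radius $\sqrt k$ suffices.

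If $k\ge d$, put $\nu=\lceil2ek/d\rceil\le7k/d$ and $h=\min\{1,r\sqrt d/(7k)\}$. The lattice $\{0,h,\dots,(\nu-1)h\}^d$ lies in the ball and has $\nu^d\ge\binom{d+k}k$ points. Its Gram matrix is the $d$-th tensor power of a Toeplitz matrix. By Poisson summation, the symbol of that matrix is
$$\frac{\sqrt{2\pi}}h\sum_{j\in\mathbb Z}e^{-(\xi+2\pi j)^2/(2h^2)}\ge e^{-5/h^2}.$$
So all eigenvalues of the Gram matrix are at least $e^{-5d/h^2}$. The sum of $\operatorname{dist}(\Phi(u),E)^2$ over the lattice is at least the sum of the $\nu^d-\dim E$ smallest eigenvalues. Therefore $w^2\ge\frac12\exp(-5d-245k^2/r^2)$, and here $d<2\kappa_1k^2/r^2$.

Finally, $e^{\kappa_2x}\le1+e^{\kappa_2}x$ for $x=k/r^2\in[0,1]$. Take $\kappa=\max(32,\kappa_1,e^{\kappa_2})$. $\square$

## 4. Consistency

We now prove the main theorem, in a slightly more precise form.

**Theorem 4.1.** *Under (H1)–(H4), $(\phi_n)$ is consistent for every law with $X$ bounded, and for every law if $\inf_n\gamma_n>0$. If one of the four conditions fails, it is inconsistent for some law with $X$ compactly supported in $\mathcal H$.*

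*Proof.* **Sufficiency.** Let $\eta=\mathbb E(Y\mid X)$, let $\phi^*$ be a Bayes classifier, and let $\operatorname{cl}$ denote clipping to $[-1,1]$. Then $\ell_1(t)=1-\operatorname{cl}(t)$ and $2Err^*=1-\mathbb E|\eta|$. As in [18],
$$\mathbb E\,Err\,\phi_n-Err^*\le\mathbb E\big[|\eta|-\eta\operatorname{cl}(\hat g(U))\big]=\mathbb E\,\ell_1(Y\hat g(U))-2Err^*.$$
By (4) and $J(\hat f,\hat b)\le J(f,0)$, for every $f\in\mathcal F$ the right-hand side is at most
$$\Delta_n(1)+\frac{\|f\|^2}{2nC}+\mathbb E|f(U)-\phi^*(X)|.$$
Lemmas 2.1 and 3.1 conclude.

For the converse, we take the conditions in the order (H1), (H2), (H4), (H3). At each step we may assume that the preceding ones hold.

**Necessity of (H1).** If (H1) fails, infinitely many grids miss a fixed open interval. Take $h\ne0$ supported there, $Y$ uniform on $\{-1,1\}$, and $X=Yh$. Along these grids $U=0$, so the error is $1/2$, whereas $Err^*=0$.

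**Necessity of (H2).** Suppose that $nC\gamma^j\le B$ along a subsequence. For $h\ne0$, let $(X,Y)=(ih,(-1)^i)$, with probability $2/3$ for $i=0$ and $1/(3j)$ for each $i=1,\dots,j$. Then $Err^*=0$.

With probability tending to one, more than half of the sample equals $(0,1)$. In that case $\hat g(0)\ge1$, since otherwise a small increase of $\hat b$ would decrease $J$. Put $u=\sqrt{2\gamma}\,\mathcal P_nh$. If all $j+1$ points were correctly classified, we would have
$$1\le\sum_{i=0}^j(-1)^i\binom ji\hat g(iu)\le c_j\|\hat f\|\,|u|^j\le c_j\sqrt{2^{j+1}B}\,\|h\|^j.$$
Here $c_j=\sqrt{(2j-1)!!}$ is the norm of the $j$-th derivative of $\Phi$ in a unit direction. For small $h$ this is impossible, so the error is at least $1/(3j)$.

**Necessity of (H4).** Suppose that (H4) fails for some $\delta$. Fix $\lambda\ge(128/\delta)^2$ so large that independent Poisson variables $Z_\pm$ of means $(\lambda\pm1)/2$ satisfy
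$$\mathbb P(Z_+-Z_-\le-\sqrt\lambda)\ge1/8.\tag9$$
This is possible by the central limit theorem.

We build a tree of curves. Level $0$ consists of the curve $0$, and we set $N_0=1$ and $\epsilon_1=1$. Suppose that level $j-1$, with $N_{j-1}$ nodes, and $\epsilon_j$ are given. Choose $n=n_j>n_{j-1}$, with $n\ge j\lambda N_{j-1}$ and $d\ge2$, at which $C>\delta$ and one inequality of (H4) fails for $A=\kappa/(2\epsilon_j^2)$. For $k=k_n(\delta)$ and $r=\epsilon_j\sqrt{2\gamma}$, the number $\omega$ of Lemma 3.3 then satisfies $C\omega\ge\delta/4$.

Give each node $\lfloor n/(\lambda N_{j-1})\rfloor$ children. Their total number $N=N_j$ is at most $\delta n/2\le\frac12\binom{d+k}k$, and $n_j/N_j\to\lambda$. For a child $s$ whose parent is the curve $x$, put $z_s=\sqrt{2\gamma}\,\mathcal P_nx$. Lemma 3.3 provides points $u_s$ with
$$\operatorname{tr}\mathbf G^{-1}\le4NC/\delta.\tag{10}$$
Attach to $s$ the curve $x+(u_s-z_s)/\sqrt{2\gamma}$. It is within $\epsilon_j$ of $x$, and its rescaled spline is $u_s$. Finally choose $\epsilon_{j+1}\le\epsilon_j/2$ so small that every $f$ with $\|f\|^2\le2nC+N\operatorname{tr}\mathbf G^{-1}$ varies by at most $1/j$ over distances up to $2\epsilon_{j+1}\sqrt{2\gamma}$.

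Let $X$ be the limit of the curves along a uniformly random branch; it is compactly supported. Let $Y$ be independent of the branch, with $\mathbb EY=1/\lambda$. The Bayes classifier is the constant $1$.

Take $n=n_j$ with $j\ge2$. Let $I_i$ and $I$ be the level-$j$ nodes of the $i$-th observation and of the test curve. They are independent and uniform. Moreover $|U_i-u_{I_i}|$ and $|U-u_I|$ are at most $2\epsilon_{j+1}\sqrt{2\gamma}$.

Put $S_s=\sum_{i:I_i=s}Y_i$ and $v_s=\operatorname{sign}S_s$, with $\operatorname{sign}0=1$. Let $\bar v$ be the mean of the $v_s$, and let $f^\circ$ be the minimal norm interpolant of the values $\tilde v_s=v_s-\bar v$ at the points $u_s$. Then $\|f^\circ\|^2=\tilde v^T\mathbf G^{-1}\tilde v\le N\operatorname{tr}\mathbf G^{-1}$. By exchangeability, $\mathbb E\tilde v\tilde v^T$ is a multiple of the projector orthogonal to the constant vectors, with factor at most $N/(N-1)\le2$. So $\mathbb E\|f^\circ\|^2\le2\operatorname{tr}\mathbf G^{-1}$.

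The function $g^\circ=f^\circ+\bar v$ minimizes $H(g)=\sum_i(1-Y_ig(u_{I_i}))_+$ node by node. The inequality $J(\hat f,\hat b)\le J(f^\circ,\bar v)$, the choice of $\epsilon_{j+1}$ and (10) give
$$\mathbb E\big[H(\hat g)-H(g^\circ)\big]\le\frac{\mathbb E\|f^\circ\|^2}{2C}+\frac{2n}j\le\frac{4N}\delta+\frac{2n}j.$$
A node with $S_s\le-\sqrt\lambda$ and $\hat g(u_s)\ge-1/2$ contributes at least $\sqrt\lambda/2$ to this difference. The expected proportion of such nodes is thus at most $8/(\delta\sqrt\lambda)+o(1)\le1/16+o(1)$.

On the other hand, the integer-valued variable $S_s$ converges in law to $Z_+-Z_-$. By (9), $\mathbb P(\hat g(u_I)<-1/2)\ge1/16-o(1)$. On this event $\hat g(U)<0$. Hence $\liminf_j\mathbb E\,Err\,\phi_{n_j}\ge Err^*+1/(16\lambda)$.

**Necessity of (H3).** Suppose that (H3) fails. For each $j\ge1$, infinitely many $n$ satisfy $nC<Q(d,q)$ with $q=\lfloor\gamma/(j4^j)\rfloor$. By (H2), only finitely many of them have $q=0$. Choose such an $n=n_j>n_{j-1}$ with $q\ge1$. Let
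$$X=X_0+\sum_{j\ge1}T_j\Theta_j,$$
where $T_j$ is uniform on $[0,2^{-j}]$ and $\Theta_j$ is uniform on the unit sphere of $V_{n_j}$. These variables are independent of each other and of $(X_0,Y)$. Fix $h$ with $\|h\|=3$, and set
$$\mathbb P(X_0=0)=\tfrac34,\quad\mathbb P(X_0=h)=\tfrac14,\quad\mathbb P(Y=1\mid X_0=0)=\tfrac34,\quad\mathbb P(Y=1\mid X_0=h)=\tfrac14.$$
Then $X$ is compactly supported and determines $X_0$. We have $Err^*=1/4$ and $\mathbb EY=1/4$.

We claim that, along $(n_j)$ and for each $R\ge1$,
$$\sup_{\|f\|^2\le2nC,\ b\in\mathbb R}\mathbb P\big(|f(U)|>1/R,\ |f(U)+b|\le R\big)\to0.\tag{11}$$
Condition on all variables except $T_j$ and $\Theta_j$. After translating $f$, we may assume that $U$ is the variable $W$ of Lemma 3.2, with $r^2=2\gamma4^{-j}\ge2jq$. Part (a) gives $\mathbb E[(\Pi_{2q}f)(W)^2]\le10/\sqrt{2j}$, so we may discard the event $|(\Pi_{2q}f)(W)|>1/(2R)$.

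What remains of the event in (11) forces $|(f-\Pi_{2q}f)(W)|\in[a,a+4R]$, where $a=\max\{1/(2R),|b|-2R\}$. By part (b), the probability $\beta$ of this, given $\Theta_j$, is zero or satisfies
$$j\beta^2/4\le2\log(8/\beta)+\log(1+8R^2).$$
Thus $\beta\to0$ uniformly, which proves (11).

Since $J(\hat f,\hat b)\le J(0,1)$, Lemma 3.1 gives
$$\mathbb E\,\ell_R(Y\hat g(U))\le\mathbb E(1-Y)+o(1)=3/4+o(1).\tag{12}$$
Each label has conditional probability at least $1/4$ given $X$, so (12) implies $\mathbb P(|\hat g(U)|>R)\le3/R+o(1)$. With (11), this gives $\mathbb P(|\hat f(U)|>1/R)\le3/R+o(1)$ for every $R$. Hence $\hat f(U)\to0$ in probability.

For $R=1$, inequality (12) now reads $1-\frac14\mathbb E\operatorname{cl}(\hat b)\le\frac34+o(1)$, so $\operatorname{cl}(\hat b)\to1$ in probability. The SVM therefore predicts $1$ with probability tending to one. Its error along $(n_j)$ tends to $3/8>Err^*$. $\square$

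The conditions take a simple form in the usual regimes. Below, "universally" refers to all laws with $X$ bounded or, when $\gamma$ is fixed, equivalently to all laws.

**Corollary 4.2.** *Assume (H1).*

1. *For fixed $\gamma$, the SVM is universally consistent if and only if $nC_n\to\infty$ and $C_n^{1/k_n(\delta)}=O(k_n(\delta))$ for every $\delta\in(0,1)$. In particular, any constant cost works.*
2. *Let $\gamma$ be fixed, $nC_n\to\infty$, $\beta>1$ and $s>0$. Universal consistency holds if $d_n\le(\log n)^\beta$, $C_n\le n^s$ and $s(\beta-1)<1$. It fails if $d_n\ge(\log n)^\beta$, $C_n\ge n^s$ and $s(\beta-1)>1$.*
3. *If $d_n\ge n^a$ for some $a>0$, universal consistency requires $(\gamma_n)$ to be bounded. For fixed $\gamma$, it is equivalent to $nC_n\to\infty$ and $\sup_nC_n<\infty$.*
4. *If $d_n\ge n$, universal consistency is equivalent to (H2) together with boundedness of $(\gamma_n)$ and $(C_n\gamma_n)$.*

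*Proof.* For bounded $(\gamma_n)$, (H3) follows from (H2) by taking $A>\sup_n\gamma_n$. Statement 1 then restates (H2) and (H4).

For statement 2, note that $k_n(\delta)$ is nonincreasing in $d_n$, and that $\log\binom{d+k}k=k\log(d/k)+O(k)$ for $k\le d$. When $d_n\sim(\log n)^\beta$, it follows that $k\sim\log n/((\beta-1)\log\log n)$ and $k\log k\sim\log n/(\beta-1)$. The condition in statement 1 reads $\log C_n\le k\log k+O(k)$.

If $d_n\ge n^a$, then $k_n(\delta)$ is bounded. Along a subsequence with $\gamma_n\to\infty$, (H4) would force $C_n\to0$. But $Q(d_n,\lfloor\gamma_n/A\rfloor)$ would exceed every power of $n$, contradicting (H3). With statement 1, this proves statement 3. If $d_n\ge n$, then $k_n(\delta)=1$, which gives statement 4. $\square$

*Remark 1.* The cost sequences of [17] are $O(n^{1-\beta_d})$, and must be understood to satisfy $nC_n^d\to\infty$ as well. The density assumption on the nested grids there implies (H1). If $\limsup_n\mathbb E\,Err\,\phi^{n,d}$ did not tend to $Err^*$ with $d$, a diagonal choice would give an inconsistent sequence with $d_n\to\infty$, $d_n\le\log n$, $C_n\le n$ and $nC_n\to\infty$. This contradicts statement 2. The iterated limit of [17] is thus recovered, without boundedness of $X$. Statement 3 shows that a cost growing like a power of $n$ cannot be kept on grids of polynomial size.

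*Remark 2.* The theorem concerns deterministic parameters and exact point values. When $\liminf_n\gamma_n=0$, it characterizes consistency over bounded predictors, the class considered in [17]. We make no claim about unbounded predictors in that case.
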